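# The size of the state polytope in integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sturmfels and Thomas showed that the cost functions of the programs $\min\{c\cdot x : Ax=b,\ x\in\mathbb N^n\}$, with $A$ fixed and $b$ arbitrary, fall into finitely many equivalence classes. These are the normal cones of a polytope $St(A)$ whose edge directions form the universal Gröbner basis. We give a quantitative form of this theorem with optimal exponents. Fix $d\ge1$ and $n\ge d+2$, and put $r=\min\{d+1,n-d-1\}$ and $\ell=\max\{0,n-2d-3\}$. Consider integer $d\times n$-matrices of rank $d$ with bounded feasible regions and maximal minors at most $D$ in absolute value. The largest universal Gröbner basis has $\Theta(D^r(\log D)^\ell)$ elements. The largest number of equivalence classes is $D^{r(n-d-1)}$ up to a power of $\log D$, and up to a constant factor if $n\le 2d+3$.

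## Introduction

Let $A$ be an integer $d\times n$-matrix of rank $d\geq 1$ and corank $m=n-d\ge2$. It defines the family of programs

$$IP_{A,c}(b):\qquad \min\{\,c\cdot x \;:\; Ax=b,\ x\in\mathbb N^n\,\}.$$

The convex hull of the feasible points is the *fiber* over $b$. We assume throughout that the fibers are bounded. Cost vectors are *equivalent* if they have the same optimal solutions in every fiber. Sturmfels and Thomas [ST], building on [BM] and [MR], identified the equivalence classes with the faces of the *state polytope* $St(A)$. They also identified its edge directions with the universal Gröbner basis $UGB_A$. We ask how large these finite sets can be when $d$ and $n$ are fixed and the $d\times d$-minors of $A$ are at most $D$ in absolute value.

The usual estimate passes through the Graver basis, which contains $UGB_A$. The degree bound in [St, Theorem 4.7] implies that the Graver basis has $O(D^{m-1})$ elements, and Example 2.7 of [ST] attains this order with $d=1$. A second estimate comes from work on single integer hulls [She], [HL], [VC], [BJK]. Each fiber has $O((\log D)^{m-1})$ vertices (see [CVGMZ, §1.1]), and only $O(D^{d+1})$ fibers matter. Hence $|UGB_A|=O(D^{d+1}(\log D)^{2m-2})$. For the edges of one corner polyhedron, the exponent $2m-2$ was recently lowered to $2m-3$ in [CVGMZ].

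Other work concerns neighboring questions. Babson, Onn and Thomas [BOT] give polynomial upper bounds for state polyhedra of zero-dimensional ideals. Tatakis and Thoma [TT] compare the sizes of different toric bases. The conjectures of [ST] on the valency of a single vertex of $St(A)$ were refuted through [HM], [HMS] and [Hal]. We know of no earlier matching upper and lower bounds, for general $d$ and $n$, on the number of classes or on $|UGB_A|$.

The worst-case orders proved here (Theorem 1.2) are as follows.

| | $n\le 2d+2$ | $n\ge 2d+3$ |
|---|---|---|
| Gröbner fibers | $\Theta(D^{m-1})$ | $\Theta(D^{d+1})$ |
| edge directions of $St(A)$ | $\Theta(D^{m-1})$ | $\Theta(D^{d+1}(\log D)^{n-2d-3})$ |
| classes of cost functions | $\Theta(D^{(m-1)^2})$ | $D^{(d+1)(m-1)}(\log D)^{O(1)}$ |

In the last entry no logarithm occurs for $n=2d+3$. For larger $n$ we do not determine its power.

Section 1 recalls the results of [ST] and states the theorem. Section 2 bounds the number of edge directions, using the flatness theorem to reach the exact power of the logarithm. Sections 3 and 4 construct the extremal matrices. All implied constants depend only on $d$ and $n$.

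## 1 The structure theorem and its quantitative form.

Let $a_1,\dots,a_n$ be the columns of $A$, and let $L=\ker(A)\cap\mathbb Z^n$. Let $D(A)$ be the largest absolute value of a $d\times d$-minor. Write $u=u^+-u^-$ with $u^+,u^-\in\mathbb N^n$ of disjoint supports. The set $UGB_A\subset L$ is the union of the reduced Gröbner bases of $A$. A *Gröbner fiber* is the fiber containing $u^+$ and $u^-$ for some $u\in UGB_A$. An integer vector is *primitive* if its coordinates are relatively prime.

**Theorem 1.1** ([ST], Theorems 2.5, 3.10 and 5.1)

*(i) The Minkowski sum $St(A)$ of the Gröbner fibers is an $m$-dimensional polytope. Two cost vectors are equivalent if and only if they are minimized on the same face of it. Its vertices correspond to the reduced Gröbner bases.*

*(ii) A vector $u\in L$ lies in $UGB_A$ if and only if it is primitive and $[u^+,u^-]$ is an edge of its fiber. These vectors are the primitive edge directions of $St(A)$.*

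*(iii) If $u\in UGB_A$, then $0$ and $u$ are the only $z\in L$ with every $z_j$ between $0$ and $u_j$.*

We put
$$r=\min\{d+1,\ m-1\},\qquad \ell=\max\{0,\ n-2d-3\}.$$

**Theorem 1.2** *Fix $d\ge 1$ and $n\ge d+2$. Let $A$ range over the integer $d\times n$-matrices of rank $d$ with bounded fibers and $D(A)\le D$. Then, as $D\to\infty$:*

*(i) The maximum of $|UGB_A|$, and hence of the number of edge directions of $St(A)$, is $\Theta(D^r(\log D)^\ell)$.*

*(ii) The maximum number of Gröbner fibers is $\Theta(D^r)$.*

*(iii) The maximum number of equivalence classes of cost functions is*
$$\Omega\big(D^{r(m-1)}\big)\qquad\text{and}\qquad O\big(D^{r(m-1)}(\log D)^{\ell(m-1)}\big).$$
*Both bounds also hold for the maximum number of vertices of $St(A)$, and for the maximum number of its facets.*

*If instead the entries of $A$ are required to be at most $H$ in absolute value, then (i)–(iii) hold with $D=H^d$.*

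**Example 1.3** Consider knapsack problems with $n\ge5$ positive weights bounded by $H$. The Graver basis can have order $H^{n-2}$ elements. The largest universal Gröbner basis has only $\Theta(H^2(\log H)^{n-5})$ elements, and the largest number of reduced Gröbner bases is $H^{2n-4+o(1)}$.

For the upper bounds we assume $D\ge2$ and that the columns of $A$ generate $\mathbb Z^d$. The latter is harmless: writing the columns in a basis of their lattice preserves $L$ and does not increase $D(A)$.

We also need the standard estimate
$$|u_j|\le m\,D(A)\qquad\text{for } u\in UGB_A. \tag{1.1}$$
Indeed, $u$ is a non-negative combination of at most $m$ circuits in its orthant. The coefficients are at most $1$ by Theorem 1.1 (iii), and circuits have entries at most $D(A)$ by Cramer's rule.

**Proposition 1.4** *We have $|UGB_A|=O(D^{m-1})$. There are $O(D^r)$ Gröbner fibers and $O(|UGB_A|^{m-1})$ equivalence classes.*

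*Proof:* We may take $D=D(A)=|\det A_B|$, where $A_B$ is the submatrix with columns indexed by $B$. Deleting the coordinates in $B$ embeds $L$ in $\mathbb Z^m$ with index $D$. The image contains $D\mathbb Z^m$, so it has $D^{m-1}$ points in each translate of $[0,D)^m$. With (1.1), this gives the first bound.

The entries of $A_B^{-1}A$ lie in $[-1,1]$. Hence $Au^+\in A_B[-nmD,nmD]^d$ for all $u\in UGB_A$. This parallelepiped has $O(D^{d+1})$ integer points. Together with the first bound, this gives the second.

Finally, the face of a polytope selected by $c$ is determined by the signs of $c$ on the edge directions. A central arrangement of $M$ hyperplanes in $\mathbb R^m$ has $O(M^{m-1})$ faces. □

This proves the upper bounds of Theorem 1.2 for $n\le 2d+2$.

## 2 Counting edge directions.

The remaining upper bounds follow from Proposition 1.4 and the next result.

**Theorem 2.1** *If $n\ge 2d+3$, then $|UGB_A|=O(D^{d+1}(\log D)^{n-2d-3})$.*

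We sort lattice points into dyadic boxes, following Shevchenko [She] and Hayes and Larman [HL]. The *type* of $x\in\mathbb N^n$ is the vector $t$ obtained by rounding each positive coordinate down to a power of two. For an index set $S$, write $t^S=\prod_{j\in S}t_j$, and let $L_S$ be the set of vectors of $L$ supported in $S$. If $t$ has support $S$, then exactly $t^S$ points have type $t$. Put $T=n^nD$.

Part (ii) of the next lemma is a variant of Gomory's product bound [Gom]. See [ACH] for related uses of Minkowski's theorems.

**Lemma 2.2** *Let $x$ be a vertex of its fiber, with support $S$ and type $t$.*

*(i) No other lattice point of this fiber has type $t$.*

*(ii) There is a partition $S=B\cup E$ such that $A_B$ is a basis of the column space of $A_S$, and the index $\delta=[\mathbb ZA_S:\mathbb ZA_B]$ satisfies $t^E\le n^n\delta\le T$.*

*(iii) For this partition, $L_S$ contains $|E|$ linearly independent vectors $z$ with $|z_j|\le (T/t^E)\,t_j$ for all $j\in E$.*

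*Proof:* A second point $y$ of type $t$ would satisfy $y\le 2x$. Then $x$ would be the midpoint of the feasible points $y$ and $2x-y$. This proves (i).

Choose the basis $B\subseteq S$ that maximizes the volume spanned by the vectors $t_ia_i$, $i\in B$. Extend it to a basis $\hat B$ of $A$. The group $\mathbb ZA_S/\mathbb ZA_B$ embeds in $\mathbb Z^d/\mathbb ZA_{\hat B}$, so $\delta\le D$. We may now assume $E\neq\emptyset$.

By Cramer's rule, each $t_ja_j$ with $j\in E$ is a combination of the $t_ia_i$, $i\in B$, with coefficients in $[-1,1]$. So if $z\in L_S$ has $|z_j|\le t_j/n$ on $E$, then $|z_i|\le t_i$ on $B$. In that case $x\pm z\ge0$, which forces $z=0$.

Projection to the coordinates in $E$ maps $L_S$ isomorphically onto a sublattice of index $\delta$ in $\mathbb Z^E$. We have just shown that its successive minima with respect to $\prod_{j\in E}[-t_j,t_j]$ exceed $1/n$. By Minkowski's second theorem [Cas], their product is at most $\delta/t^E$. Hence $t^E\le n^n\delta$, and the largest minimum is at most $T/t^E$. □

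We use the flatness theorem in the following form (see [KL]). There is a constant $w=w(m)$ such that every convex body in $\ker(A)$ with no point of $L$ in its interior has width at most $w$ with respect to some non-zero linear form that is integral on $L$. Fix a power of two $K_0\ge\max\{w,2n\}$.

Let $u\in UGB_A$. By its *type* we mean the type $t$ of $u^++u^-$. Both $u^+$ and $u^-$ are vertices, so Lemma 2.2 gives partitions
$$S=\operatorname{supp}(u^+)=B\cup E,\qquad S'=\operatorname{supp}(u^-)=B'\cup E'.$$
We call $(B,E,B',E')$ the *pattern* of $u$. There are $O(1)$ patterns. By (1.1), all $t_j\le T$, and so $t^S,t^{S'}\le T^{d+1}$.

The *defect* of $u$ is the least power of two $K\ge K_0$ such that $\min\{t^S,t^{S'}\}\ge T^{d+1}/K$. Once pattern and type are fixed, each of $u^+,u^-$ determines the other, by Lemma 2.2 (i). The number of elements of $UGB_A$ with a given pattern and type is therefore at most
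$$\min\{t^S,t^{S'}\}\ \le\ K_0\,T^{d+1}/K. \tag{2.1}$$

Suppose that $K<T$. Then $t^S,t^{S'}>T^d$. This forces $|B|=|B'|=d$ and $E,E'\ne\emptyset$, and
$$T/K\le t_i\le T\quad(i\in B\cup B'),\qquad T/K\le t^E,\ t^{E'}\le T. \tag{2.2}$$
Lemma 2.2 (ii) now gives $\delta\ge D/K$. Since $|\det A_B|=\delta\cdot[\mathbb Z^d:\mathbb ZA_S]\le D$, we obtain
$$|\det A_B|\ge D/K,\qquad [\mathbb Z^d:\mathbb ZA_S]\le K. \tag{2.3}$$
The same holds for $B'$ and $S'$.

The constraints (2.2) leave up to $n-2d-2$ coordinates of $t$ essentially free, which is one too many. The next lemma supplies a further constraint that links the two ends of the edge. Put $C=6n+7$.

**Lemma 2.3** *Fix a pattern with $S\cup S'=\{1,\dots,n\}$ and $|E'|\ge2$, a defect $K<T$, and the numbers $t_j$ for $j\in S$. There is a set $Z$ of $O(\log K)$ numbers with the following property. If $u\in UGB_A$ has these data and all coordinates of its type exceed $K^C$, then $t_k\in Z$ for some $k\in E'$.*

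*Proof:* Let $u$ be such an element. By Theorem 1.1 (iii), the body
$$\{z\in\ker(A):|z_j-u_j/2|\le|u_j|/2 \text{ for all } j\}$$
has no interior point in $L$. Flatness gives a non-zero linear form $\theta$ on $\ker(A)$, integral on $L$, with
$$|\theta(z)|\le K\max_j |z_j|/t_j .$$

For $j\notin B$, let $v^j\in\ker(A)$ be the vector supported in $B\cup\{j\}$ with $j$-th coordinate $1$. Put $\theta_j=\theta(v^j)$. Define $v'^{\,j}$ and $\theta'_j$ in the same way from $B'$. Thus
$$\theta(z)=\sum_{j\notin B}\theta_jz_j=\sum_{j\notin B'}\theta'_jz_j .$$
By Cramer's rule and (2.3), the entries of $v^j$ and $v'^{\,j}$ are at most $K$ in absolute value. With (2.2), this gives
$$|\theta_j|\le K^3/t_j,\qquad |\theta'_j|\le K^3/t_j. \tag{2.4}$$

*Claim 1: There is $k\in E'$ with $K^{-2}\le|\theta_k|\,t_k\le K^3$.*

Suppose first that $\theta$ vanishes on $L_{S'}$, so that $\theta'_k=0$ for all $k\in E'$. For each $j\in S$, (2.3) provides $z\in L_{S'\cup\{j\}}$ with $1\le z_j\le K$. The integer $\theta(z)=\theta'_jz_j$ has absolute value at most $K^4/t_j<1$. Hence $\theta'_j=0$ for all $j\in S$ as well, contradicting $\theta\ne0$.

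So $\theta(z)$ is a non-zero integer for one of the vectors $z$ that Lemma 2.2 (iii) provides for $u^-$. This vector has $|z_k|\le Kt_k$ on $E'$. Some $k\in E'$ therefore satisfies
$$|\theta'_k|\ge \frac1{nKt_k}\ge \frac{2}{K^2t_k}.$$
Since $|E'|\ge2$ and $t^{E'}\le T$, we have $t_k\le T/K^C$. By (2.2) and (2.4),
$$|\theta'_k-\theta_k|=\Big|\sum_{i\in B'}\theta_i\,v'^{\,k}_i\Big|\le \frac{K^6}{T}\le\frac1{K^2t_k}.$$
This proves Claim 1. We assign one such pair $(\theta,k)$ to each $u$.

*Claim 2: Let $s=|E|$. There are no elements $u^{(0)},\dots,u^{(s)}$ as in the lemma, all assigned the same $k$, such that $t_k^{(i+1)}\ge K^Ct_k^{(i)}$ for $0\le i<s$.*

Suppose there are, and let $\theta^{(0)},\dots,\theta^{(s)}$ be their forms. By Lemma 2.2 (iii), choose independent $z^1,\dots,z^s\in L_S$ whose coordinates $j\in E$ are at most $Kt_j$ in absolute value. These $t_j$ are common to all the $u^{(i)}$. By (2.4), the $s+1$ vectors
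$$\big(\theta^{(i)}(z^1),\dots,\theta^{(i)}(z^s)\big)\in\mathbb Z^s$$
have entries at most $K^5$ in absolute value. By Cramer's rule, they satisfy a non-trivial integer relation with coefficients $|\lambda_i|\le s!\,K^{5s}\le K^{6n}$.

The form $\varphi=\sum_i\lambda_i\theta^{(i)}$ is integral on $L$ and vanishes on $L_S$. So $\varphi_j:=\varphi(v^j)$ is zero for $j\in E$. By (2.3), there is $z\in L_{S\cup\{k\}}$ with $1\le z_k\le K$. The integer $\varphi(z)=\varphi_kz_k$ has absolute value at most $K^{6n+5-C}<1$. Hence
$$\sum_i\lambda_i\theta_k^{(i)}=\varphi_k=0 .$$
Let $i$ be the least index with $\lambda_i\ne0$. By Claim 1, the $i$-th term has absolute value at least $K^{-2}/t_k^{(i)}$. The later terms together contribute at most $K^{6n+4-C}/t_k^{(i)}=K^{-3}/t_k^{(i)}$. This contradiction proves Claim 2.

By Claim 2, the values $t_k$ of the elements assigned to $k$ are covered by $s$ intervals of the form $[a,aK^C)$. Each such interval contains $O(\log K)$ powers of two. Let $Z$ be the union of these sets of values over $k\in E'$. □

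*Proof of Theorem 2.1:* We show that each pattern and defect $K$ admit
$$O\big((\log K)^n(\log T)^{\ell}\big) \tag{2.5}$$
types. If $K^{C+1}\ge T$, this is clear, since each coordinate has $O(\log T)=O(\log K)$ possible values. So assume $K^{C+1}<T$.

By (2.2), each coordinate in $B\cup B'$ has $O(\log K)$ possible values. The same is true of any one coordinate in $E$ once the others in $E$ are chosen, and likewise for $E'$. This leaves $|E|+|E'|-2$ coordinates, each with $O(\log T)$ values. We call these *free*.

If $|E|+|E'|<n-2d$, then (2.5) follows. Otherwise $S\cup S'=\{1,\dots,n\}$, and there are $\ell+1$ free coordinates. As $|E|+|E'|\ge3$, we may assume by symmetry that $|E'|\ge2$. There are two kinds of types.

*Case (a): $t_j\le K^C$ for some $j$.* Since $K^C<T/K$, (2.2) shows that $j$ lies in $E$ or $E'$, and that this set has a second element. We may thus count $j$ among the free coordinates. It has only $O(\log K)$ values.

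*Case (b): all $t_j>K^C$.* Choose the coordinates in $S$ first. By Lemma 2.3, some coordinate $k\in E'$ then has only $O(\log K)$ values. We count $k$ among the free coordinates.

There are at most $n$ choices of $j$ or $k$, so (2.5) holds. Combining it with (2.1) and summing over $K=2^\kappa$ gives
$$|UGB_A|=O\Big(T^{d+1}(\log T)^\ell\sum_{\kappa\ge1}\kappa^n2^{-\kappa}\Big)=O\big(D^{d+1}(\log D)^\ell\big).\qquad\square$$

## 3 Matrices with many edge directions.

Our extremal matrices are projections of configurations in $\mathbb Z^{d+1}$ along a long vector. Fix an integer $q$ with $1\le q\le n$, and let $H$ be a large integer. Put
$$N=H^d,\qquad g=(1,H,\dots,H^d),\qquad \pi(v)=(Hv_i-v_{i+1})_{i=1,\dots,d}.$$
The map $\pi:\mathbb Z^{d+1}\to\mathbb Z^d$ has kernel $\mathbb Zg$. We write $\sigma(v)$ for the last coordinate of $v\in\mathbb R^{d+1}$, and $e_i$ for unit vectors.

Let $\tilde A$ be a $(d+1)\times n$-matrix that has the $d+1$ linearly independent *upper columns*
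$$(e_1,2q),\ (e_1,q),\ (e_2,q),\ \dots,\ (e_d,q).$$
Each remaining column, called *lower*, is to have the form $(e_i,-q)$ or $(0,-h)$ with $h\in\{1,\dots,H\}$. Put $A=\pi\tilde A$.

**Lemma 3.1** *For large $H$, the matrix $A$ has rank $d$, bounded fibers, and entries at most $H+2q$ in absolute value. In particular, $D(A)=O(N)$.*

*Proof:* Only boundedness needs an argument. Let $\gamma=(1+H+\dots+H^{d-1})/N$, so that $0<\gamma<1/(H-1)$. The form $v_1+\dots+v_d-\gamma\,\sigma(v)$ vanishes on $g$ and is positive on all columns of $\tilde A$. Hence $\ker(A)$ contains no non-zero non-negative vector. □

The lattice points in the fiber of $\beta\in\mathbb N^n$ are the $x\in\mathbb N^n$ with $\tilde Ax=\tilde A\beta+jg$ for some integer $j$. We call $j$ the *level* of $x$.

Put $z^*=\frac{2}{5q}(e_1,-q)$ and $\varepsilon=1/(20qd)$. A vector $z\in\mathbb N^d\times\mathbb Z$ is *central* if $\|z/N-z^*\|_\infty\le\varepsilon$. Central vectors satisfy $-N/2<\sigma(z)<-N/3$. In particular, $\pi$ is injective on them.

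**Lemma 3.2** *Let $H$ be large. If $z$ is central and $q$ divides $\sigma(z)+N$, then $z+g$ is a non-negative integer combination of the upper columns.*

*Proof:* The coefficients of $v=z+g$ in the upper columns are the integers
$$x_0=\sigma(v)/q-(v_1+\dots+v_d),\qquad x_1=v_1-x_0,\qquad x_i=v_i\ge 0\quad(2\le i\le d).$$
Both $x_0/N$ and $x_1/N$ differ from $1/(5q)$ by at most $(d+2)\varepsilon+O(1/H)$. Since $(d+2)\varepsilon\le 3/(20q)$, both are positive. □

**Lemma 3.3** *Let $\alpha,\beta\in\mathbb N^n$ be non-zero and supported on upper and lower columns respectively, with $\tilde A\alpha-\tilde A\beta=g$. Let $Q$ be the convex hull of all $x\in\mathbb N^n$ supported on lower columns with $\tilde Ax=\tilde A\beta$. If $\beta$ is a vertex of $Q$, then $\alpha-\beta\in UGB_A$.*

*Proof:* The numbers $s_+=\sigma(\tilde A\alpha)$ and $s_-=-\sigma(\tilde A\beta)$ are positive and have sum $N$. Give each upper column $a$ the cost $\sigma(a)/s_+$, and each lower column $a$ the cost $|\sigma(a)|/s_-$.

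A point $x$ of level $j\ge1$ has $\sigma(\tilde Ax)\ge s_+$. It therefore costs at least $1$, with equality exactly when $j=1$ and $x$ uses only upper columns, that is, when $x=\alpha$. Similarly, a point of level $j\le0$ costs at least $1$, with equality exactly when $j=0$ and it uses only lower columns.

The optimal face is thus the pyramid with apex $\alpha$ over $Q$, and $[\alpha,\beta]$ is one of its edges. The vector $\alpha-\beta$ is primitive because $g$ is. Now apply Theorem 1.1 (ii). □

**Example 1.3 (continued)** For $d=q=1$ and lower columns $(1,-1),(0,-1)$, we get $A=(H-2,\ H-1,\ H+1,\ 1)$. The lemma shows that
$$(H-2y_1-y_2-1,\ \ 3y_1+y_2+2-H,\ \ -y_1,\ \ -y_2)\in UGB_A$$
whenever $y_1,y_2$ and the first two coordinates are positive integers. There are $\Theta(H^2)$ such vectors.

The logarithms come from averaging over congruences. A similar averaging gives lower bounds for the vertices of corner polyhedra in [VC].

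**Proposition 3.4** *Let $q=1$ and let $H$ be large. The lower columns can be chosen so that $|UGB_A|=\Omega(N^r(\log N)^\ell)$ and $A$ has $\Omega(N^r)$ Gröbner fibers.*

*Proof:* Suppose first that $n\le2d+2$, so that $n=d+1+r$. Take as lower columns the first $r$ of the independent vectors $(e_1,-1),\dots,(e_d,-1),(0,-1)$. Let $\beta$ have multiplicities $y\in\mathbb N^r$ on these columns, where $\|y-\frac25Ne_1\|_\infty\le\varepsilon N/r$. The resulting $\Omega(N^r)$ vectors $\tilde A\beta$ are central and distinct, and each $Q$ is a point. Lemmas 3.2 and 3.3 give elements of $UGB_A$ in distinct fibers.

Now let $n\ge2d+3$, and put $s=n-2d-2=\ell+1$. Choose a prime $p$ between $H^{1/3}$ and $2H^{1/3}$. Let $V$ be the largest power of two with $(5s)^sV\le p/2$. A *shape* is a vector $t=(t_1,\dots,t_s)$ of powers of two $t_j\geq 1$ with product $V$. There are $\Omega((\log N)^\ell)$ shapes.

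Given $h\in\{1,\dots,p\}^s$, call $t$ *good* if no non-zero $z\in\mathbb Z^s$ with all $|z_j|\le2st_j$ satisfies $h\cdot z\equiv0\pmod p$. There are at most $(5s)^sV\le p/2$ such vectors $z$ to test, and each is non-zero modulo $p$. For uniformly random $h$, each shape is therefore good with probability at least $1/2$. Fix $h$ for which at least half of the shapes are good. Take the lower columns
$$(e_1,-1),\dots,(e_d,-1),\quad(0,-p),\quad(0,-h_1),\dots,(0,-h_s).$$

Let $\beta$ have non-negative integer multiplicities $(y,z_0,z)$ on these three groups of columns, where
$$\|y-\tfrac25Ne_1\|_\infty\le\frac{\varepsilon N}{2d},\qquad z_0\le\frac{\varepsilon N}{4p},\qquad\text{the type of $z$ is a good shape } t.$$
Since $h\cdot z\le p^2=o(N)$, the vector $\tilde A\beta$ is central.

We claim that $\beta$ is the unique minimizer of $\sum_{j=1}^sz_j/t_j$ on $Q$. Let $(y',z_0',z')$ be a lattice point of $Q$ of no greater value. Then $y'=y$ and $pz_0'+h\cdot z'=pz_0+h\cdot z$. Moreover, $0\le z_j,z_j'<2st_j$ for $1\le j\le s$. As $t$ is good, $z'=z$, and hence $z_0'=z_0$. This proves the claim.

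By Lemmas 3.2 and 3.3, each such $\beta$ is the negative part of an element of $UGB_A$. Each good shape contributes
$$\Omega\big(N^d\cdot(N/p)\cdot V\big)=\Omega(N^{d+1})$$
vectors $\beta$, which gives the first bound. For a fixed good shape, the claim shows that the central vectors $\tilde A\beta$ are distinct. Hence so are the fibers. □

## 4 Matrices with many classes of cost functions.

We now construct $\Theta(N^r)$ fibers in each of which only two points compete for the optimum. The comparisons between these points will form a hyperplane arrangement in $m-1$ cost parameters, with the largest possible order of vertices.

Take $q=m-r\ge1$ and $H\equiv1\pmod q$. Let $f_1,\dots,f_r$ be the first $r$ of the vectors $(e_1,-q),\dots,(e_d,-q),(0,-q)$. The lower columns are
$$f_1,\dots,f_r\qquad\text{and}\qquad o_\rho=(0,-\rho),\quad 1\le\rho\le q-1.$$
This makes $(d+1)+r+(q-1)=n$ columns in all. We put $o_0=0$, so that using $o_0$ means using no column. For $\rho\in\{0,\dots,q-1\}$, let $\bar\rho$ be the residue of $\rho-1$ modulo $q$ in the same range.

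Fix a closed Euclidean ball $Y_0$ in the open positive orthant of $\mathbb R^r$, with radius $\nu>0$ and center $y^*$ satisfying $\sum_iy_i^*=2/(5q)$. We take it so close to $\frac2{5q}e_1$ that $\|\sum_iy_if_i-z^*\|_\infty\le\varepsilon/2$ on $Y_0$. Put $Y=\mathbb Z^r\cap NY_0$.

For $y\in Y$ and $0\le\rho<q$, let $\beta(y,\rho)$ consist of $y_i$ copies of each $f_i$ and one copy of $o_\rho$. For large $H$, both $\tilde A\beta$ and $z=\tilde A\beta-o_{\bar\rho}$ are central. Also $\sigma(z)+N\equiv-\rho+\bar\rho+1\equiv0\pmod q$. By Lemma 3.2, there is a point $\alpha(y,\rho)$, consisting of upper columns and one copy of $o_{\bar\rho}$, with $\tilde A\alpha=\tilde A\beta+g$.

For a small constant $\eta>0$, let $W\subset\mathbb R^r\times\mathbb R^{q-1}=\mathbb R^{m-1}$ be the open box of all $(\xi,\omega)$ with
$$|\xi_i-5q/2|<\eta,\qquad 2\eta N<\omega_\rho<3\eta N .$$
Put $\omega_0=0$. A point of $W$ defines the cost vector $c$ given by
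$$c(a)=\sigma(a)\ \text{ for upper } a,\qquad c(f_i)=\sigma(f_i)+\xi_i,\qquad c(o_\rho)=\sigma(o_\rho)+\omega_\rho .$$
Since $\sigma(g)=N$, we have
$$c\cdot\big(\alpha(y,\rho)-\beta(y,\rho)\big)=\tau_\rho-\xi\cdot y,\qquad\text{where }\ \tau_\rho=N+\omega_{\bar\rho}-\omega_\rho. \tag{4.1}$$

**Lemma 4.1** *Let $\eta$ be small and then $H$ large. For each cost vector from $W$, every optimal solution in the fiber of $\beta(y,\rho)$ equals $\alpha(y,\rho)$ or $\beta(y,\rho)$.*

*Proof:* Every column satisfies $c(a)\ge|\sigma(a)|$. A point $x$ of level other than $0$ and $1$ therefore costs at least $|\sigma(\tilde Ax)|\ge4N/3$. It is not optimal, because $c\cdot\alpha\le2N/3+3\eta N$.

Within one level we may replace $c(a)$ by the reduced cost $c(a)-\psi(a)$, for any linear form $\psi$ on $\mathbb R^{d+1}$. On level $1$ take $\psi=\sigma$. The reduced costs are then zero on the upper columns and positive on the $f_i$.

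On level $0$ take $\psi$ with $\psi(f_i)=c(f_i)$ for all $i$. The $f_i$ are fixed and independent, so $\psi$ can be chosen within $O(\eta)$ of $-\frac32\sigma$. The reduced costs are then zero on the $f_i$ and positive on the upper columns.

In both cases each column $o_i$, $i\ge1$, has reduced cost $\omega_i+O(1)>0$. So any two of these columns, equal or not, cost more than any one of them. The residue of $\sigma(\tilde Ax)$ modulo $q$ is constant on a level, and only the columns $o_i$ contribute to it.

Consequently, a point of level $1$ that costs no more than $\alpha$ uses $o_{\bar\rho}$ once and otherwise only upper columns. It equals $\alpha$ by linear independence. In the same way, $\beta$ is the unique cheapest point of level $0$. □

Let $\mathcal A$ be the arrangement of the hyperplanes $\xi\cdot y=\tau_\rho$ in $\mathbb R^{m-1}$, for $y\in Y$ and $0\le\rho<q$. By (4.1) and Lemma 4.1, points of $W$ in different faces of $\mathcal A$ give inequivalent cost vectors.

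For $q=1$, counting the vertices of $\mathcal A$ amounts to counting hyperplanes spanned by grid points, a problem studied in [KLB] and [BHPT]. We use the following standard lattice estimate.

**Lemma 4.2** *Let $r\ge2$, and let $U\subset\mathbb R^r$ be a fixed open ball. There is a constant $M$ such that, for large $R$, there are $\Omega(R^r)$ primitive vectors $\zeta\in RU$ for which $\zeta^\perp\cap\mathbb Z^r$ contains $r-1$ independent vectors of length at most $MR^{1/(r-1)}$.*

*Proof:* The ball $RU$ contains $\Omega(R^r)$ primitive vectors. Let $0<\mu\le1$, and let $z$ be primitive with $|z|\le\mu R^{1/(r-1)}$. The lattice $z^\perp\cap\mathbb Z^r$ has determinant $|z|$. Its successive minima are at least $1$, and hence are $O(|z|)=O(R)$. It therefore has $O(R^{r-1}/|z|)$ points in $RU$. Summing over $z$ gives $O(\mu^{r-1}R^r)$ points.

For a small fixed $\mu$, this leaves $\Omega(R^r)$ primitive vectors $\zeta$ for which the first minimum of $\zeta^\perp\cap\mathbb Z^r$ exceeds $\mu R^{1/(r-1)}$. This lattice has determinant $|\zeta|=O(R)$. By Minkowski's second theorem, its last minimum is $O(R^{1/(r-1)})$. □

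**Proposition 4.3** *For small fixed $\eta$ and large $H$, the arrangement $\mathcal A$ has $\Omega(N^{r(m-1)})$ vertices in $W$.*

*Proof:* If $r=1$, then $m=2$ and $q=1$. The vertices are the points $\xi=N/y$ with $y\in Y$, and $\Omega(N)$ of them lie in $W$. So let $r\ge2$.

On $W$ we have $\xi\cdot y^*=1+O(\eta)$ and $\tau_\rho/N=1+O(\eta)$. Choose $\eta$ so small that, for every point of $W$, each hyperplane $\{y\in\mathbb R^r:\xi\cdot y=\tau_\rho\}$ passes within $\nu N/2$ of $Ny^*$.

The map $\omega\mapsto\tau$ is an affine bijection onto $\{\tau\in\mathbb R^q:\sum_\rho\tau_\rho=qN\}$. In the coordinates $(\xi,\tau/N)$, the set $W$ is independent of $N$. It is relatively open in an affine hyperplane of $\mathbb R^{r+q}$ that misses the origin. Its positive multiples thus cover a product $U\times U'$ of fixed open balls in $\mathbb R^r$ and $\mathbb R^q$.

Take $M$ from Lemma 4.2, and define $R$ by $rMR^{1/(r-1)}=\nu N/2$. Then $R=\Theta(N^{r-1})$. Let $\zeta$ be as in that lemma, and let $k\in\mathbb Z^q\cap RNU'$. Exactly one positive multiple $(\xi,\tau)$ of $(\zeta,k)$ represents a point of $W$. Since $\zeta$ is primitive, different pairs $(\zeta,k)$ give different points. The number of these points is
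$$\Omega\big(R^r(RN)^q\big)=\Omega\big(N^{r(r-1+q)}\big)=\Omega\big(N^{r(m-1)}\big).$$

It remains to show that each is a vertex of $\mathcal A$. The hyperplane $\{y:\xi\cdot y=\tau_\rho\}=\{y:\zeta\cdot y=k_\rho\}$ contains integer points, because $\zeta$ is primitive. Let $y'$ be its point closest to $Ny^*$. Translating by the $r-1$ short vectors, we find an integer point on it within $(r-1)MR^{1/(r-1)}$ of $y'$. This point and its translates by each of the short vectors lie within $\nu N/2$ of $y'$, and hence in $Y$. So the hyperplane is affinely spanned by points of $Y$.

Now suppose that $(\xi',\tau')$ lies on every member of $\mathcal A$ through $(\xi,\tau)$. Then $(\xi',\tau'_\rho)$ is a multiple of $(\xi,\tau_\rho)$ for each $\rho$. The factor is independent of $\rho$ because $\xi\ne0$. It equals $1$ because $\sum_\rho\tau'_\rho=qN$. Hence $(\xi,\tau)$ is a vertex. □

**Corollary 4.4** *For the matrices of this section, $St(A)$ has $\Omega(N^{r(m-1)})$ vertices and $\Omega(N^{r(m-1)})$ facets.*

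*Proof:* Fix a generic linear form on $\mathbb R^{m-1}$. Each vertex of $\mathcal A$ is the unique minimizer of this form on the closure of some chamber. Since $W$ is open, $\Omega(N^{r(m-1)})$ chambers meet $W$. A cost vector from $W$ in such a chamber has a unique optimum in each of the finitely many fibers of Lemma 4.1. These optima determine the chamber, and they survive a small generic perturbation of the cost in $\mathbb R^n$. Different chambers thus give different vertices of $St(A)$.

At a vertex of $\mathcal A$ in $W$, the vectors $\alpha-\beta$ for which (4.1) vanishes span a space of dimension at least $m-1$. By Lemma 4.1, the whole equivalence class of $c$ is orthogonal to them. So $c$ selects a face of $St(A)$ of dimension at least $m-1$. Different vertices select different faces, and at most one of these is $St(A)$ itself. □

*Proof of Theorem 1.2:* The upper bounds follow from Proposition 1.4 and Theorem 2.1. They apply to matrices with entries bounded by $H$, since then $D(A)\le d!\,H^d$.

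The lower bounds are Proposition 3.4 and Corollary 4.4. In each construction, take the largest admissible parameter $H$ for which the estimates of Lemma 3.1 meet the prescribed bound on the minors, or on the entries. In either case $N=\Theta(D)$. □

**Example 1.3 (continued)** Let $n\ge4$, $q=n-3$, and $H\equiv1\pmod q$. Up to the order of its columns, the matrix of this section is the knapsack matrix
$$(\,1,\ 2,\ \dots,\ q,\ \ H-2q,\ \ H-q,\ \ H+q\,).$$
It has $\Omega(H^{2n-4})$ reduced Gröbner bases. For four and five weights, the worst-case orders are exactly $H^4$ and $H^6$.

For $n\ge 2d+4$, the two bounds in Theorem 1.2 (iii) differ by the factor $(\log D)^{\ell(m-1)}$. We leave open the exact logarithmic factor in that range.
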